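\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\T}{^{\intercal}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Proof of LASSO Support Recovery for\\
Single Index Models with Gaussian Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Neykov, Liu and Cai states that the least squares LASSO recovers the signed support of a sparse single index model $Y=f(X\T\beta_0,\varepsilon)$ from order $s\log(p-s)$ observations, when $X\sim\cN(0,\Sigma)$, the irrepresentable condition holds and the signal is strong enough. We give a short proof that needs only scalar tail bounds. Its main step is to regress the outcome on the true index within the sample, after which one rotation argument controls the effect of the unknown link. The proof keeps the original sample size threshold, weakens the minimal signal condition, and removes a term of order $1/\log p$ from the failure probability. Our statement makes explicit two restrictions that are present in the original proof, and we show that neither can be dropped.
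\end{abstract}

\section{Introduction}

When covariates outnumber observations, variables are commonly selected by fitting a linear model with an $L_1$ penalty \citep{tibshirani}. The outcome is seldom linear in the covariates, so one would like to know whether the selected set can still be trusted. A natural test case is the \emph{single index model} (SIM)
\begin{equation}\label{sim}
Y=f(X\T\beta_0,\varepsilon),\qquad X\sim\cN(0,\Sigma),\qquad \beta_0\T\Sigma\beta_0=1,
\end{equation}
in which $f$ is unknown, $\varepsilon$ is independent of $X$, and $\beta_0\in\RR^p$ has $s$ non-zero entries. Collect $n$ i.i.d.\ observations in a design matrix $\XX\in\RR^{n\times p}$ and an outcome vector $y\in\RR^n$. For $\lambda>0$, the LASSO is
\begin{equation}\label{lasso}
\widehat\beta\in\argmin_{\beta\in\RR^p}\Big\{\frac1{2n}\|y-\XX\beta\|_2^2+\lambda\|\beta\|_1\Big\}.
\end{equation}
Let $c_0=\EE(YX\T\beta_0)$. \citet{nlc} proved that, under conditions familiar from the linear model, $\widehat\beta$ has the signed support of $c_0\beta_0$ once the effective sample size
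\[
n_{p,s}=n/\{s\log(p-s)\}
\]
is large enough. The purpose of this paper is to give a simpler proof of that theorem.

The difficulty is that the error $y-c_0\XX\beta_0$ depends on the design, and its effect on least squares must be bounded in every coordinate. The original argument takes five lemmas to do this. It resamples part of the design, expands the error into four terms, applies Woodbury's identity twice, and analyzes two spectral decompositions. It also imports a singular value bound, and a bound on the shrinkage term from \citet{wainwright}.

We replace $c_0$ by the \emph{sample} slope of $y$ on $\XX\beta_0$. This only rescales $\beta_0$, so all we need to know about the slope is that it has the sign of $c_0$ and at least half its size. In exchange, the new error is exactly orthogonal to $\XX\beta_0$, and rotations of $\RR^n$ that fix $\XX\beta_0$ give the coordinatewise bound in a few lines. In the rest of the proof, the inverse Gram matrix is evaluated only as a quadratic form at deterministic vectors, where it is a multiple of an inverse $\chi^2$ variable. Both imported bounds thereby become unnecessary.

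\subsection{Overview of Related Work}

That least squares estimates the direction of $\beta_0$ in a Gaussian SIM goes back to \citet{brillinger} and \citet{liduan}. In high dimensions, \citet{plan} and \citet{thrampoulidis} obtained $L_2$ guarantees. Splitting the design into the index and an independent remainder, as we do, is standard in this literature. \citet{zhao} write the logistic maximum likelihood estimator as a random multiple of the true vector plus an isotropic error, using rotations of the coefficient space. Our Lemma~\ref{lem:rotation} is in the same spirit, but rotates the sample space.

For support recovery in the linear model, \citet{wainwright} developed the primal dual witness construction. We use it, together with his conditioning argument for the inactive columns, as did \citet{nlc}. For i.i.d.\ Gaussian designs and noise independent of the design, \citet{dossal} use rotational invariance and the $\chi^2$ law behind our Lemma~\ref{lem:quad}, which they apply to the dual certificate of \citet{fuchs}. Our Lemma~\ref{lem:residual} is a rearrangement of the Bregman distance identity used in inverse problems \citep{burgerosher,burger}. Passing from quadratic to bilinear forms by polarization is familiar from compressed sensing \citep{candes}. The theorem of \citet{nlc} remains in use, for example for screening in \citet{xu}, but we know of no proof of it other than the original.

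\subsection{Organization}

Section~\ref{sec:main} states the theorem and compares it with the published version. Section~\ref{sec:proof} derives it from three short lemmas, and section~\ref{sec:disc} is a discussion. Appendix~\ref{app:aux} lists the tail bounds we use, and Appendix~\ref{app:lemmas} proves the three lemmas. Appendix~\ref{app:examples} contains two counterexamples, which are not needed for the proof.

\section{Main Results}\label{sec:main}

We first fix notation, and then give the witness construction, the assumptions and the theorem.

\subsection{Preliminaries and Notation}

Write $S(v)$ and $S_\pm(v)$ for the support and signed support of a vector $v$, and $e_j$ for the $j$th coordinate vector. For a matrix, $\|\cdot\|_{2,2}$ is the spectral norm and $\|\cdot\|_{\infty,\infty}$ is the largest $L_1$ norm of a row. Put $S=S(\beta_0)$ and $\beta_0^{\min}=\min_{j\in S}|\beta_{0j}|$. Throughout, $1\le s\le p-2$ and $c_0\neq0$; both follow from the standing assumptions of \citet{nlc}. We keep their moment parameters
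\begin{gather*}
\sigma^2=\EE(Y^2),\qquad \eta=\Var(Y^2),\qquad \gamma=\Var(YX\T\beta_0),\\
\xi^2=\EE\{(Y-c_0X\T\beta_0)^2\},\qquad \theta^2=\Var\{(Y-c_0X\T\beta_0)^2\}.
\end{gather*}
Let $\XX_j$ be the $j$th column of $\XX$, and let $A\in\RR^{n\times s}$ consist of the columns in $S$. We will always have $n\ge s$ and $\Sigma_{S,S}>0$, so $A$ has rank $s$ almost surely. Define
\[
b=(\beta_0)_S,\quad z=\sign(c_0b),\quad u=Ab,\quad w=y-c_0u,\quad
W=(A\T A)^{-1},\quad \Theta=\Sigma_{S,S}^{-1}.
\]
Note that $u\sim\cN(0,I_n)$. Let $D$ be the largest diagonal entry of $\Sigma_{S^c,S^c}-\Sigma_{S^c,S}\Theta\Sigma_{S,S^c}$, and let $K=\|\Sigma_{S,S}^{-1/2}\|_{\infty,\infty}$. Since $\Theta$ is symmetric,
\begin{equation}\label{K}
\|\Theta\|_{2,2}\le\|\Theta\|_{\infty,\infty}\le K^2 .
\end{equation}

\subsection{The LASSO with a General Covariance}

The witness is the solution of the LASSO restricted to $S$,
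\[
\check b=\argmin_{v\in\RR^s}\Big\{\frac1{2n}\|y-Av\|_2^2+\lambda\|v\|_1\Big\},
\qquad\text{with residual}\quad r=y-A\check b .
\]
It is unique by strict convexity, and is characterized by the Karush--Kuhn--Tucker (KKT) condition
\begin{equation}\label{kkt}
A\T r=n\lambda\check z,\qquad \check z\in\partial\|\check b\|_1 .
\end{equation}
Suppose that \emph{strict dual feasibility} holds, that is,
\begin{equation}\label{dual}
|\XX_j\T r|<n\lambda\quad\text{for all } j\notin S.
\end{equation}
Then $\check b$, padded with zeros, meets the KKT conditions of (\ref{lasso}), and it is the only solution. Indeed, the loss is strictly convex in $\XX\beta$, so every solution has residual $r$. By (\ref{dual}) and the KKT conditions, every solution therefore vanishes off $S$.

\begin{assumption}[Irrepresentable Condition]\label{a1}
$\|\Sigma_{S^c,S}\Sigma_{S,S}^{-1}\|_{\infty,\infty}\le1-\kappa$ for some $\kappa>0$.
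\end{assumption}
\begin{assumption}[Smallest Eigenvalue]\label{a2}
The eigenvalues of $\Sigma_{S,S}$ are at least $\lambda_{\min}>0$.
\end{assumption}
\begin{assumption}[Fourth Moment]\label{a3}
$\EE(Y^4)<\infty$.
\end{assumption}

\begin{theorem}\label{thm}
Consider the SIM (\ref{sim}) under Assumptions \ref{a1}--\ref{a3}, and suppose that
\begin{equation}\label{size}
n_{p,s}\ge\frac{4D}{\kappa^2}\Big(\frac4{\lambda_{\min}}+\frac{\xi^2+1}{\lambda^2s}\Big).
\end{equation}
Set
\[
\pi_1=\frac2{p-s}+\frac{\theta^2}n+2e^{-n/64},\qquad
\pi_2=\frac8p+\frac1n\Big(\frac{16\gamma}{c_0^2}+8+\frac{\eta}{\sigma^4}\Big).
\]
\begin{itemize}
\item[i.] If $n\ge2s$, then with probability at least $1-\pi_1$ the solution of (\ref{lasso}) is unique and $S(\widehat\beta)\subseteq S(c_0\beta_0)$.
\item[ii.] If
\begin{equation}\label{signal}
|c_0|\,\beta_0^{\min}\ge8K^2\lambda+16\,\sigma K\sqrt{\frac{\log p}n},
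\end{equation}
then with probability at least $1-\pi_1-\pi_2$ the solution is unique and $S_\pm(\widehat\beta)=S_\pm(c_0\beta_0)$.
\end{itemize}
\end{theorem}

The next two remarks compare this with the main theorem of \citet{nlc}. There the moment parameters are treated as constants, and $s<p-p^\iota$ for a fixed $\iota\in(0,1)$.

\begin{remark}
Their part ii.\ assumes that $n_{p,s}$ is bounded below and that
\[
\beta_0^{\min}\ge\Upsilon_0K^2\lambda+
\Big[\Upsilon_1\rho_\infty\sqrt{\frac{s}{n\log(p-s)}}\,\|\beta_0\|_\infty+\frac{\Upsilon_2K}{\sqrt s}\Big]n_{p,s}^{-1/2}
\]
for suitable constants $\Upsilon_i$, where $\rho_\infty=K\|\Sigma_{S,S}^{1/2}\|_{\infty,\infty}$. As $\log(p-s)\ge\iota\log p$, this implies (\ref{signal}) when $\Upsilon_0=8/|c_0|$ and $\Upsilon_2=16\sigma/(|c_0|\sqrt\iota)$, for any $\Upsilon_1\ge0$. Their failure probability is $O\{e^{-\Omega(s\wedge\log(p-s))}+(\log p)^{-1}+n^{-1}\}$, and ours is $O\{(p-s)^{-1}+n^{-1}\}$. Thus our part ii.\ contains theirs. It also shows that the term involving $\rho_\infty$ and the term $(\log p)^{-1}$ are not needed.
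\end{remark}

\begin{remark}
Condition (\ref{size}) is exactly their condition in part i., but the printed statement differs from ours in two details. First, it omits a lower bound on $n/s$, although its proof assumes $n\ge16s$. Our weaker requirement $n\ge2s$ already follows from (\ref{size}) whenever $8D\log(p-s)\ge\kappa^2\lambda_{\min}$. Second, it reports the failure probability $O\{p^{-1}+n^{-1}+e^{-\Omega(s)}\}$, although its proof gives $2/(p-s)$ for the first term, as ours does. The two orders agree when $s/p$ is bounded away from $1$. Hence our part i.\ covers everything the original proof establishes. The following result shows that the printed statement is false without these two qualifications.
\end{remark}

\begin{proposition}\label{prop}
Let $F$ be the event that no solution of (\ref{lasso}) is supported in $S$. Each of the following occurs along a sequence of Gaussian linear models with fixed moment parameters, $\Sigma_{S,S}=I_s$, $\kappa=1$, $s\to\infty$ and $s<p-p^{1/7}$, in which (\ref{size}) holds:
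\begin{itemize}
\item[a.] $n=16s/15$, $p=2s$ and $\PP(F)\to1$;
\item[b.] $n=p^2$, $s/p\to1$ and $\PP(F)\ge p^{-5/6-o(1)}$.
\end{itemize}
\end{proposition}

\section{Proof of Theorem \ref{thm}}\label{sec:proof}

Write $m=n-s+1$, so that $m\ge n/2$ when $n\ge2s$.

\subsection{Verifying Strict Dual Feasibility}

We need to bound the length of $r$. The subgradient $\check z$ is random, but the following deterministic inequality lets us work with the fixed vector $z$, whether or not $\check b$ has the correct signs.

\begin{lemma}\label{lem:residual}
$\|r\|_2^2\le\|w\|_2^2+n^2\lambda^2\,z\T Wz$.
\end{lemma}

At a fixed vector, the quadratic form of $W$ has a classical distribution.

\begin{lemma}\label{lem:quad}
For a fixed non-zero $v\in\RR^s$ we have $v\T\Theta v/v\T Wv\sim\chi^2_m$. Consequently, if $n\ge2s$ and $0<\delta\le1$, then for every fixed $v\in\RR^s$,
\[
\PP\big(|v\T(mW-\Theta)v|>\delta\,v\T\Theta v\big)\le2e^{-n\delta^2/64}.
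\]
\end{lemma}

Apply Chebyshev's inequality, and Lemma~\ref{lem:quad} with $v=z$ and $\delta=1$. Outside an event of probability at most $\theta^2/n+2e^{-n/64}$,
\[
\|w\|_2^2\le n(\xi^2+1),\qquad z\T Wz\le\frac{2z\T\Theta z}m\le\frac{4s}{n\lambda_{\min}} .
\]
Lemma~\ref{lem:residual} and (\ref{size}) then give
\begin{equation}\label{var}
\frac{D\|r\|_2^2}{n^2\lambda^2}\le D\Big(\frac{\xi^2+1}{n\lambda^2}+\frac{4s}{n\lambda_{\min}}\Big)\le\frac{\kappa^2}{4\log(p-s)} .
\end{equation}
For $j\notin S$, Gaussian regression gives $\XX_j=Aa_j+E_j$ with $a_j=\Theta\Sigma_{S,j}$. Here $\|a_j\|_1\le1-\kappa$, and $E_j\sim\cN(0,D_jI_n)$ is independent of $(A,y)$, with $D_j\le D$. By (\ref{kkt}),
\[
\frac{\XX_j\T r}{n\lambda}=a_j\T\check z+\frac{E_j\T r}{n\lambda},\qquad |a_j\T\check z|\le1-\kappa .
\]
Given $(A,y)$ for which (\ref{var}) holds, $E_j\T r/(n\lambda)$ is a centered normal variable with variance at most $\kappa^2/\{4\log(p-s)\}$. By (\ref{tail:normal}), its absolute value reaches $\kappa$ with probability at most $2(p-s)^{-2}$. A union bound over $j\notin S$ shows that (\ref{dual}) holds with probability at least $1-\pi_1$. This proves part i.

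\subsection{Verifying Sign Consistency}

Replacing $Y$ by $-Y$ if necessary, assume $c_0>0$. We have $c_0\le\sigma$ by Cauchy--Schwarz, and $1=b\T\Sigma_{S,S}b\ge s(\beta_0^{\min})^2/K^2$ by (\ref{K}). The left side of (\ref{signal}) is therefore at most $\sigma K/\sqrt s$, which forces
\begin{equation}\label{large}
n\ge256\,s\log p .
\end{equation}
In particular part i.\ applies, and it remains to show that $\sign(\check b)=z$ with probability at least $1-\pi_2$.

Regress $y$ on $u$ within the sample:
\[
y=\widehat c\,u+y_\perp,\qquad \widehat c=u\T y/\|u\|_2^2,\qquad u\T y_\perp=0 .
\]
Since $WA\T u=b$, the solution $\widetilde b$ of $A\T(y-A\widetilde b)=n\lambda z$ is
\begin{equation}\label{candidate}
\widetilde b=\widehat c\,b-n\lambda Wz+WA\T y_\perp .
\end{equation}
If $\sign(\widetilde b)=z$, then $\widetilde b$ satisfies (\ref{kkt}) and so equals $\check b$. We treat the three terms of (\ref{candidate}) in order.

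\medskip\noindent\emph{The signal.} By Chebyshev's inequality, outside an event of probability at most $(16\gamma/c_0^2+8+\eta/\sigma^4)/n$,
\begin{equation}\label{cheb}
u\T y>\tfrac34nc_0,\qquad \|u\|_2^2\le\tfrac32n,\qquad \|y\|_2^2\le2n\sigma^2 .
\end{equation}
The first two bounds give $\widehat c>c_0/2$.

\medskip\noindent\emph{The shrinkage.} Apply Lemma~\ref{lem:quad} with $\delta=s^{-1/2}$ to the $3s$ vectors $e_j$ and $v_{j\pm}=e_j\pm z/\sqrt s$. By (\ref{large}), the total failure probability is at most $6se^{-n/(64s)}\le6/p$. Outside this event, with $M=mW-\Theta$, polarization and (\ref{K}) yield
\[
|e_j\T Mz|=\frac{\sqrt s}4\,\big|v_{j+}\T Mv_{j+}-v_{j-}\T Mv_{j-}\big|
\le\frac{v_{j+}\T\Theta v_{j+}+v_{j-}\T\Theta v_{j-}}4
=\frac12\Big(\Theta_{jj}+\frac{z\T\Theta z}s\Big)\le K^2 .
\]
Moreover $\|\Theta z\|_\infty\le K^2$, $mW_{jj}\le2\Theta_{jj}\le2K^2$ and $n\le2m$. Hence
\begin{equation}\label{shrink}
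n\|Wz\|_\infty\le4K^2,\qquad n\max_jW_{jj}\le4K^2 .
\end{equation}

\medskip\noindent\emph{The error.} The dependence of $y_\perp$ on $A$ is handled by the next lemma.

\begin{lemma}\label{lem:rotation}
For $1\le j\le s$ and $t>0$,
\[
\PP\big(|e_j\T WA\T y_\perp|>t\,W_{jj}^{1/2}\,\|y\|_2\big)\le2e^{-(n-1)t^2/2}.
\]
\end{lemma}

Take $t^2=8(\log p)/n$ and a union bound over $j$, at a cost of at most $2sp^{-2}\le2/p$ in probability. Together with (\ref{cheb}) and (\ref{shrink}), this gives $\|WA\T y_\perp\|_\infty\le8\sigma K\sqrt{(\log p)/n}$.

\medskip
The three failure probabilities sum to at most $\pi_2$. Outside these events, (\ref{signal}) gives
\[
\|\widetilde b-\widehat c\,b\|_\infty\le4K^2\lambda+8\sigma K\sqrt{\frac{\log p}n}
\le\frac{c_0}2\,\beta_0^{\min}<\widehat c\,\beta_0^{\min}.
\]
Therefore $\sign(\widetilde b)=z$, which proves part ii.\qed

\section{Discussion}\label{sec:disc}

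The link function enters the proof only through four sample averages, namely $\|w\|_2^2/n$ and the three controlled in (\ref{cheb}). None of them has to be known to better than constant accuracy. This explains why a heavy tailed outcome costs only $O(1/n)$ in probability. The union bounds over coordinates involve only normal, $\chi^2$ and spherical variables, whatever the distribution of $Y$.

We have not optimized the numerical constants. Normality of the design is used in Lemmas~\ref{lem:quad} and~\ref{lem:rotation} and in the independence of $E_j$ from $(A,y)$. The argument therefore does not settle the question, raised by \citet{nlc}, of extending the theorem to elliptical designs.

\appendix

\section{Auxiliary Tail Bounds}\label{app:aux}

Besides Chebyshev's inequality, the proof of Theorem~\ref{thm} uses three textbook bounds. Let $G\sim\cN(0,1)$ and $Q\sim\chi^2_m$. Let $V$ be a random vector in $\RR^d$ whose law is invariant under orthogonal maps, and let $a\in\RR^d$ be fixed. Then
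\begin{align}
\PP(|G|\ge t)&\le2e^{-t^2/2}, && t>0,\label{tail:normal}\\
\PP(|Q/m-1|\ge t)&\le2e^{-mt^2/8}, && 0<t<1,\label{tail:chi}\\
\PP(|a\T V|>t\|a\|_2\|V\|_2)&\le2e^{-dt^2/2}, && t>0.\label{tail:cap}
\end{align}
For the first two, see Examples 2.1 and 2.11 of \citet{wainwrightbook}. The third is the bound on the area of a spherical cap \citep[Lemma 2.2]{ball}, since $V/\|V\|_2$ is uniform on the sphere given $V\ne0$.

\section{Lemmas for LASSO Support Recovery}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:residual}]
Put $r_0=n\lambda AWz$, so that $A\T r_0=n\lambda z$ and $\|r_0\|_2^2=n^2\lambda^2z\T Wz$. Since $r-w=A(c_0b-\check b)$, (\ref{kkt}) gives
\begin{equation}\label{monotone}
(r_0-r)\T(r-w)=n\lambda(z-\check z)\T(c_0b-\check b)\ge0 .
\end{equation}
The inequality holds because $z$ and $\check z$ are subgradients of the convex function $\|\cdot\|_1$ at $c_0b$ and $\check b$. Expanding the squares,
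\[
\|w\|_2^2+\|r_0\|_2^2-\|r\|_2^2=\|r-r_0-w\|_2^2+2(r_0-r)\T(r-w)\ge0. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:quad}]
Choose an orthogonal matrix $R$ whose first column is $\Theta^{1/2}v/\|\Theta^{1/2}v\|_2$. Then $Z=A\Theta^{1/2}R$ has i.i.d.\ standard normal entries, and
\[
Q:=v\T\Theta v/v\T Wv=1/[(Z\T Z)^{-1}]_{11}.
\]
The right side is the squared distance from the first column of $Z$ to the span of the other $s-1$ columns, so $Q\sim\chi^2_m$. If $|Q/m-1|\le\delta/2$, then $|m/Q-1|\le\delta$. Now apply (\ref{tail:chi}) with $t=\delta/2$ and use $m\ge n/2$. For $v=0$ the tail bound is trivial.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rotation}]
Write $A=u\,b\T\Sigma_{S,S}+B$. The matrix $B$ has i.i.d.\ centered normal rows, and it is uncorrelated with $u$ because $b\T\Sigma_{S,S}b=1$. It is therefore independent of $(u,\varepsilon_1,\dots,\varepsilon_n)$, and hence of $(u,y)$.

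Condition on $(u,y)$, which fixes $y_\perp\in u^\perp$. Let $O$ be any orthogonal $n\times n$ matrix with $Ou=u$. Since $OB$ has the law of $B$, the matrix $OA$ has the same conditional law as $A$. Replacing $A$ by $OA$ leaves $W$ unchanged and turns $h=AWe_j$ into $Oh$. Thus the projection $V$ of $h$ onto the $(n-1)$-dimensional space $u^\perp$ has an orthogonally invariant conditional law. Finally,
\[
e_j\T WA\T y_\perp=V\T y_\perp,\qquad \|V\|_2\le\|h\|_2=W_{jj}^{1/2},\qquad \|y_\perp\|_2\le\|y\|_2,
\]
and the claim follows from (\ref{tail:cap}).
\end{proof}

\section{Counterexamples}\label{app:examples}

\begin{proof}[Proof of Proposition \ref{prop}]
Take $Y=c_0X\T\beta_0+\varepsilon$ with $c_0>0$, $\varepsilon\sim\cN(0,1)$, $b=s^{-1/2}(1,\dots,1)\T$ and $\Sigma=\diag(I_s,DI_{p-s})$. Then $\kappa=\lambda_{\min}=\xi=1$, and $w\sim\cN(0,I_n)$ is independent of $\XX$. A solution supported in $S$ must equal $\check b$ there, so $F$ occurs if $|\XX_j\T r|>n\lambda$ for some $j\notin S$. Hence, with $G_j$ i.i.d.\ standard normal and independent of $(A,y)$,
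\begin{equation}\label{fail}
\PP(F)\ge\PP\Big(\max_{j\le p-s}G_j^2>\tau\Big),\qquad \tau=\frac{n^2\lambda^2}{D\|r\|_2^2}.
\end{equation}
Let $P=AWA\T$ be the projection onto the column space of $A$.

\medskip\noindent a. Let $s=15k$, $n=16k$, $p=2s$, $\lambda=s^{-1/2}$ and $D=n/(24s\log s)$, where $k\to\infty$. Then (\ref{size}) holds with equality. For $r_0=n\lambda AWz$, Lemma~\ref{lem:quad} gives $n^2/\|r_0\|_2^2\sim\chi^2_{k+1}$, so $\|r_0\|_2^2/n\to16$ in probability. The least singular value of $A$ is at least $\sqrt n-\sqrt s-t$ with probability at least $1-2e^{-t^2/2}$ \citep[Corollary 5.35]{vershynin}. So, with probability tending to one, $n\|W\|_{2,2}\le C$ for an absolute constant $C$, and $\|r_0-w\|_2\le6\sqrt n$.

Work on this event. The entries of $z-\check z$ lie in $[0,2]$, and $(\check z-z)\T\check b\ge0$. Thus (\ref{monotone}) yields
\[
\frac{nc_0}{2s}\|z-\check z\|_2^2\le n\lambda(z-\check z)\T(c_0b-\check b)
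=(r_0-r)\T(r-w)\le\frac14\|r_0-w\|_2^2\le9n .
\]
It follows that $\|Pr-r_0\|_2^2=n^2\lambda^2(\check z-z)\T W(\check z-z)\le18Cn/c_0$. Fix $c_0=1800\,C$. Then $\|r\|_2\ge\|Pr\|_2\ge\|r_0\|_2-0.1\sqrt n$. With probability tending to one we therefore have $\|r\|_2^2\ge15n$, that is, $\tau\le1.6\log s$. Since $\max_{j\le s}G_j^2/\log s\to2$ in probability, (\ref{fail}) gives $\PP(F)\to1$.

\medskip\noindent b. Let $c_0=D=1$, $p=k^6$, $s=p-k$, $n=p^2$ and $\lambda^2=9(\log k)/n$. Condition (\ref{size}) reads $n\ge16s\log k+8n/9$, which holds for large $k$. We have $\|r\|_2^2\ge\|(I_n-P)w\|_2^2\sim\chi^2_{n-s}$. With probability tending to one, $\|r\|_2^2\ge0.9n$ and so $\tau\le10\log k$. By (\ref{fail}),
\[
\PP(F)\ge\{1-o(1)\}\,\PP(G_1^2>10\log k)=k^{-5-o(1)}=p^{-5/6-o(1)}. \qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ball(1997)]{ball}
Ball, K. (1997). An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, MSRI Publications 31, 1--58.

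\bibitem[Brillinger(1983)]{brillinger}
Brillinger, D. R. (1983). A generalized linear model with ``Gaussian'' regressor variables. In \emph{A Festschrift for Erich L. Lehmann}, Wadsworth, 97--114.

\bibitem[Burger and Osher(2004)]{burgerosher}
Burger, M. and Osher, S. (2004). Convergence rates of convex variational regularization. \emph{Inverse Problems} 20, 1411--1421.

\bibitem[Burger et~al.(2007)]{burger}
Burger, M., Resmerita, E. and He, L. (2007). Error estimation for Bregman iterations and inverse scale space methods in image restoration. \emph{Computing} 81, 109--135.

\bibitem[Cand\`es(2008)]{candes}
Cand\`es, E. J. (2008). The restricted isometry property and its implications for compressed sensing. \emph{Comptes Rendus Math\'ematique} 346, 589--592.

\bibitem[Dossal et~al.(2012)]{dossal}
Dossal, C., Chabanol, M.-L., Peyr\'e, G. and Fadili, J. (2012). Sharp support recovery from noisy random measurements by $\ell_1$ minimization. \emph{Applied and Computational Harmonic Analysis} 33, 24--43. arXiv:1101.1577.

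\bibitem[Fuchs(2004)]{fuchs}
Fuchs, J.-J. (2004). On sparse representations in arbitrary redundant bases. \emph{IEEE Transactions on Information Theory} 50, 1341--1344.

\bibitem[Li and Duan(1989)]{liduan}
Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. \emph{Annals of Statistics} 17, 1009--1052.

\bibitem[Neykov et~al.(2016)]{nlc}
Neykov, M., Liu, J. S. and Cai, T. (2016). $L_1$-regularized least squares for support recovery of high dimensional single index models with Gaussian designs. \emph{Journal of Machine Learning Research} 17(87), 1--37. arXiv:1511.08102.

\bibitem[Plan and Vershynin(2016)]{plan}
Plan, Y. and Vershynin, R. (2016). The generalized Lasso with non-linear observations. \emph{IEEE Transactions on Information Theory} 62, 1528--1537.

\bibitem[Thrampoulidis et~al.(2015)]{thrampoulidis}
Thrampoulidis, C., Abbasi, E. and Hassibi, B. (2015). LASSO with non-linear measurements is equivalent to one with linear measurements. \emph{Advances in Neural Information Processing Systems} 28.

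\bibitem[Tibshirani(1996)]{tibshirani}
Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. \emph{Journal of the Royal Statistical Society, Series B} 58, 267--288.

\bibitem[Vershynin(2012)]{vershynin}
Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}, Cambridge University Press, 210--268.

\bibitem[Wainwright(2009)]{wainwright}
Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Transactions on Information Theory} 55, 2183--2202.

\bibitem[Wainwright(2019)]{wainwrightbook}
Wainwright, M. J. (2019). \emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}. Cambridge University Press.

\bibitem[Xu et~al.(2026)]{xu}
Xu, J., Jia, Y., Chen, Y. and Chen, X. (2026). Finite-smoothing efficiency and inference in single-index models. arXiv:2611.22384.

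\bibitem[Zhao et~al.(2022)]{zhao}
Zhao, Q., Sur, P. and Cand\`es, E. J. (2022). The asymptotic distribution of the MLE in high-dimensional logistic models: arbitrary covariance. \emph{Bernoulli} 28, 1835--1861. arXiv:2001.09351.

\end{thebibliography}
\end{document}
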